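# Near-Interpolators under Arbitrary Data Distributions: The Exact Trade-Off between Interpolation, Generalization and Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear predictors whose training error $\tau$ is below the noise level, when the data covariance has eigenvalues $j^{-\alpha}$ with $\alpha>1$. For ridge regression on Gaussian data, Wang, Sonthalia and Hu (2024) computed the limiting test error and showed that the expected squared norm is $\Omega(n^\alpha)$. We remove both the restriction to ridge regression and the restriction to Gaussian data. We determine the exact optimal trade-off between training error, test error and norm over all linear predictors and all distributions with this covariance. In particular, we find the best constant in the $n^\alpha$ norm bound. Gaussian data turn out to be strictly suboptimal, by a factor in the norm that is unbounded in $\alpha$. The optimum is attained by explicit Gaussian mixtures. The proofs rest on a new bound for the expected degrees of freedom of a sample covariance matrix, which needs only second moments and is sharp up to $o(n)$ for every spectrum.

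## 1 INTRODUCTION

A predictor that fits its training set below the noise level has memorized part of the noise. It pays for this in test error and in norm. *What is the least that it can pay, if only the covariance of the data is given?*

Wang, Sonthalia and Hu (2024), henceforth WSH, computed the cost for one estimator and one distribution, namely ridge regression on Gaussian data with a power-law spectrum. Deterministic equivalents extend formulas of this kind to features whose quadratic forms concentrate (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024; Wang et al., 2025). These results identify distributions that behave like the Gaussian. They leave open whether other distributions can do better, and by how much.

**Our results.** We find the smallest asymptotic test error compatible with a given training error and norm budget (Theorem 1.3), and the smallest norm compatible with a given training error (Theorem 1.4). The lower bounds hold for all linear predictors simultaneously and assume nothing about the features beyond their second moments. Explicit distributions and estimators attain them. We also solve the problem for Gaussian data alone. The curve of WSH is the minimum-norm edge of the resulting surface, and every point of that curve can be strictly improved by changing the distribution (Theorem 1.5).

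**Implications.** No distribution with this spectrum allows benign near-interpolation with squared norm $O(n^\alpha)$. The exact cost, however, cannot be read off from the Gaussian formulas. For example, take $\alpha=2$, $p/n\to\infty$, unit noise and $\tau\downarrow0$. Gaussian data then need squared norm $(4/\pi^2)n^2$, whereas the optimum is $n^2/3$. There is also a transition at $\alpha=2$: the smallest possible norm is compatible with bounded test error only when $\alpha<2$.

### 1.1 Related works

**Exact formulas for ridge regression.** WSH build on the eigenlearning framework of Simon et al. (2023). Cheng and Montanari (2024) treat regularly varying spectra, and Misiakiewicz and Saeed (2024) give non-asymptotic formulas for the training and test errors. Wang et al. (2025) give deterministic equivalents for the norm. All of these works assume Gaussian or suitably concentrated features.

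**Distribution-free lower bounds.** Holzmüller (2021) bounds the test error of exact interpolators from below. The work closest to ours is Ghosh and Belkin (2022). For unit noise and any non-degenerate features, they prove that training error $\tau$ forces expected excess test error at least $(n/p)(1-\sqrt\tau)^2$. They also give a sharper analysis when the whitened features obey the Marchenko–Pastur law. These bounds involve neither the spectrum nor the norm, and they vanish as $p/n\to\infty$.

### 1.2 Notations

There are $n$ samples and $p=p_n<\infty$ features, with $n/p\to\gamma_*\in[0,1]$. An integral without limits is over $x\in(0,1/\gamma_*)$, where $1/0=\infty$.

The label is $Y=X^\top\beta^\star+\varepsilon$, with $\sup_n\|\beta^\star\|<\infty$. The noise is independent of $X$ and has a fixed law with mean $0$ and variance $1$. For variance $\sigma^2$, multiply all errors and squared norms by $\sigma^2$. The i.i.d. training data are $\mathbf X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ and $\mathbf y=\mathbf X^\top\beta^\star+\boldsymbol\varepsilon$.

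Write $\Sigma=\mathbb E[XX^\top]$ and $\|v\|_W^2=v^\top Wv$, and set
$$
\mathcal E_{\rm train}(\beta)=\tfrac1n\|\mathbf X^\top\beta-\mathbf y\|^2,\qquad
\mathcal E_{\rm test}(\beta)=1+\|\beta-\beta^\star\|_\Sigma^2,\qquad
\mathcal N(\beta)=n^{-\alpha}\|\beta\|^2 .
$$
The ridge regressor with regularizer $\varrho$ minimizes $\mathcal E_{\rm train}(\beta)+\varrho\|\beta\|^2$. Limits of random variables are in probability. The *degrees of freedom* of a $p\times n$ matrix $U$ are
$$
\mathrm{df}(U)=p-\operatorname{tr}(I+UU^\top)^{-1}=n-\operatorname{tr}(I+U^\top U)^{-1}.
$$

### 1.3 Our contributions

**Assumption 1.1 (Power-law spectra).** $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_j=j^{-\alpha}$ and $\alpha>1$.

A *design* is any law of $X$ with this second moment matrix. Like $p$, it may depend on $n$. We assume no independence of coordinates, higher moments or non-degeneracy.

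We first recall the result to be improved. Let
$$
\mathcal I(k)=\int\frac{dx}{1+kx^\alpha},\qquad \mathcal J(k)=\int\frac{dx}{(1+kx^\alpha)^2},
$$
and suppose $\mathcal I(k)<1$. For the Gaussian design, WSH (Theorem 1.5 and Proposition 3.2) show that ridge regression with $\varrho=k(1-\mathcal I(k))n^{-\alpha}$ has limiting training and test errors
$$
\tau=\frac{(1-\mathcal I(k))^2}{1-\mathcal J(k)}\qquad\text{and}\qquad\frac1{1-\mathcal J(k)}. \tag{1}
$$
Their Theorem 1.6 shows that its expected squared norm is $\Omega(n^\alpha)$.

**Main problem.** Given $\tau\in(0,1)$ and $B>0$, minimize the asymptotic test error over all designs and all $\beta$, subject to $\mathcal E_{\rm train}(\beta)\le\tau+o(1)$ and $\mathcal N(\beta)\le B+o(1)$.

**Definition 1.2.** For $t\in[0,1]$ and $w\ge0$, let
$$
d(t,w)=\frac{t+\sqrt{w(1+w-t^2)}}{1+w},\qquad \psi(t,w)=1-d(t,w)^2 .
$$
Define
$$
\Phi(a,b)=\max_{0\le t\le1}\Big\{1-t^2-\int\psi(t,a+bx^\alpha)\,dx\Big\}, \tag{2}
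$$
$$
B^*(\tau)=\sup_{b>0}\frac{\Phi(0,b)-\tau}{b},\qquad
\Delta^*(\tau,B)=\sup_{a>0,\ b\ge0}\frac{\Phi(a,b)-\tau-bB}{a}. \tag{3}
$$

**Theorem 1.3 (Exact distribution-free trade-off).** Let $\tau\in(0,1)$ and $B>0$. Then $\Delta^*(\tau,B)>0$, and the following hold.

1. For each $e<\Delta^*(\tau,B)$ there is $\eta>0$ with the following property. Under every sequence of designs, with probability tending to one, all $\beta\in\mathbb R^p$ satisfy
$$
\mathcal E_{\rm train}(\beta)\le\tau+\eta\ \text{ and }\ \mathcal N(\beta)\le B+\eta\quad\Longrightarrow\quad\mathcal E_{\rm test}(\beta)\ge1+e .
$$
2. If $B>B^*(\tau)$, then $\Delta^*(\tau,B)<\infty$, and there are designs and estimators $\hat\beta$ such that
$$
\mathcal E_{\rm train}(\hat\beta)\to\tau,\qquad \mathcal N(\hat\beta)\to B'\le B,\qquad \mathcal E_{\rm test}(\hat\beta)\to1+\Delta^*(\tau,B).
$$
The designs are finite mixtures of centered Gaussians. Neither the designs nor the estimators require knowledge of $\beta^\star$.

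The next result shows that budgets below $B^*(\tau)$ are infeasible.

**Theorem 1.4 (Norm growth with the optimal constant).** Let $\tau\in(0,1)$. Then $0<B^*(\tau)<\infty$, and the following hold.

1. For each $B<B^*(\tau)$ there is $\eta>0$ such that, under every sequence of designs and with probability tending to one, every $\beta$ with $\mathcal E_{\rm train}(\beta)\le\tau+\eta$ has $\|\beta\|^2\ge Bn^\alpha$. Also, any estimators with $\limsup\mathbb E\,\mathcal E_{\rm train}(\hat\beta)\le\tau$ satisfy $\liminf\mathbb E\,\mathcal N(\hat\beta)\ge B^*(\tau)$.
2. There are Gaussian mixture designs and $b_0>0$ for which ridge regression with $\varrho=b_0n^{-\alpha}$ has $\mathcal E_{\rm train}\to\tau$ and $\mathcal N\to B^*(\tau)$.
3. If $\gamma_*=0$, then
$$
\lim_{\tau\downarrow0}B^*(\tau)=\frac4{\alpha+1}\left[\frac{\Gamma(1+1/\alpha)}{\Gamma(1+2/\alpha)\,\Gamma(1-1/\alpha)}\right]^\alpha . \tag{4}
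$$

To compare with (1), let $\Phi^{\mathsf G}(a,b)$ be the root $u\in(0,1)$ of the usual self-consistent equation
$$
u+\int\frac{u}{u+a+bx^\alpha}\,dx=1, \tag{5}
$$
and let it be $0$ if there is no root. Define $B^{\mathsf G}$ and $\Delta^{\mathsf G}$ by (3), with $\Phi^{\mathsf G}$ in place of $\Phi$.

**Theorem 1.5 (Gaussian data are strictly suboptimal).** If only the design $N(0,\Sigma)$ is allowed, then Theorem 1.3 and parts 1 and 2 of Theorem 1.4 hold with $B^{\mathsf G},\Delta^{\mathsf G}$ in place of $B^*,\Delta^*$. With $k$ related to $\tau$ by (1),
$$
B^{\mathsf G}(\tau)=\frac{\mathcal I(k)-\mathcal J(k)}{k(1-\mathcal J(k))},\qquad
1+\Delta^{\mathsf G}\big(\tau,B^{\mathsf G}(\tau)\big)=\frac1{1-\mathcal J(k)} .
$$
Moreover, for all $\alpha>1$, $\gamma_*\in[0,1]$ and $\tau\in(0,1)$,
$$
B^*(\tau)<B^{\mathsf G}(\tau)\qquad\text{and}\qquad 1+\Delta^*\big(\tau,B^{\mathsf G}(\tau)\big)<\frac1{1-\mathcal J(k)} .
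$$

The gap can be large. Let $\gamma_*=0$ and $c_\alpha=\frac{\pi/\alpha}{\sin(\pi/\alpha)}$. Then $\mathcal I(k)=c_\alpha k^{-1/\alpha}$ and $\mathcal J=(1-1/\alpha)\mathcal I$, so $B^{\mathsf G}(0+)=c_\alpha^{-\alpha}$. At $\alpha=2$ this is $4/\pi^2$, while (4) is $1/3$. As $\alpha\to\infty$ it tends to $1$, while (4) is asymptotic to $4/\alpha$.

**Proposition 1.6 (The two ends of the trade-off).** Fix $\tau\in(0,1)$.

1. The value $\Delta^*(\tau,B^*(\tau))=\lim_{B\downarrow B^*(\tau)}\Delta^*(\tau,B)$ is finite if and only if $\alpha<2$. For $\alpha\ge2$ and any designs, $\mathcal E_{\rm train}\to\tau$ and $\mathcal N\to B^*(\tau)$ therefore force $\mathcal E_{\rm test}\to\infty$.
2. If $\gamma_*=0$, then for every $B>0$,
$$
\Delta^*(\tau,B)\ge\frac{\alpha-1}{\alpha}\left(\frac{(1-\sqrt\tau)^{2\alpha}}{\alpha\,c_\alpha^\alpha\,B}\right)^{1/(\alpha-1)} . \tag{6}
$$
The ratio of the two sides tends to $1$ as $B\to\infty$.

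These results rest on the following inequality, which holds for every spectrum.

**Proposition 1.7 (Sharp bound on the degrees of freedom).** Let $n,p\ge1$ and $w_1,\dots,w_p>0$. Let $z_1,\dots,z_n$ be i.i.d. with $\mathbb E[z_iz_i^\top]=\operatorname{diag}(1/w_j)$. Put $U=n^{-1/2}[z_1,\dots,z_n]$ and
$$
F=\min_{0\le t\le1}\Big\{nt^2+\sum_{j=1}^p\psi(t,w_j)\Big\}.
$$

1. For every such law, $\mathbb E\,\mathrm{df}(U)\le F+1$.
2. For some such law, a mixture of at most $\lceil n^{1/4}\rceil$ centered Gaussians, $\mathbb E\,\mathrm{df}(U)\ge F-7n^{3/4}$.

**Remark 1.8.** The endpoints $t=0$ and $t=1$ correspond to the two classical bounds, the effective dimension $\sum_j(1+w_j)^{-1}$ and the sample size $n$. The first already gives norm growth of order $n^\alpha$. The exact constants require an intermediate $t$.

### 1.4 Organization

Section 2 proves Proposition 1.7. Sections 3 and 4 derive the trade-off and the norm bound. Sections 5 and 6 discuss further literature and limitations. The appendices prove the supporting statements, Theorem 1.5 and Proposition 1.6.

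## 2 RANDOM MATRIX TOOLS

Adding a row or a column to $U$ increases $\mathrm{df}(U)$ by an amount in $[0,1]$. Indeed, one of the two resolvents in the definition decreases by a positive semidefinite matrix of rank at most one and norm at most one. By the Efron–Stein inequality,
$$
\operatorname{Var}\mathrm{df}(U)\le n\quad\text{if the $n$ columns of $U$ are independent.} \tag{7}
$$
We need two lemmas, both proved in Appendix A. For $\vartheta\in(0,1)$, let
$$
f(\vartheta,w)=\frac{1-\vartheta}{w+1-\vartheta}.
$$

**Lemma 2.1.** For $t\in(0,1)$ and $w>0$, define the following functions of $(t,w)$:
$$
\theta=t/d,\qquad \nu=f(\theta,w)/\theta,\qquad m=\psi/(w+1-\theta).
$$

1. We have $t<d<1$ and $(d-t)^2=w\psi$. For all $\vartheta\in(0,1)$,
$$
\psi(t,w)=f(\vartheta,w)\Big(1-\frac{t^2}\vartheta\Big)+\frac{(\vartheta d-t)^2}{\vartheta(w+1-\vartheta)} . \tag{8}
$$
2. We have $\partial\psi/\partial(t^2)=-\nu$ and $\partial\psi/\partial w=-m$. As $t$ increases from $0$ to $1$, $\nu$ decreases strictly from $\infty$ to $0$.
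3. The following bounds hold:
$$
\psi\le\min\Big\{\frac1{1+w},\frac{(1-t)^2}w\Big\},\qquad \nu\le\frac1{t(1+w)},\qquad m\le\min\Big\{\frac\psi w,\frac1{2\sqrt w}\Big\}.
$$
For fixed $t$, $m\sim t\sqrt{(1-t^2)/w}$ as $w\downarrow0$.

The second lemma is a dimension-free form of the Marchenko–Pastur equation.

**Lemma 2.2.** Let $V$ have $N$ columns and independent centered Gaussian entries, with variance $c_j$ in row $j$. Let $h(s)=s+\sum_j\frac{c_js}{1+c_js}$ for $s\ge0$. Then
$$
\big|N-\mathbb E\,\mathrm{df}(V)-h^{-1}(N)\big|\le3N^{2/3}.
$$

*Proof of Proposition 1.7, part 1.* Let $\mathbf u_i$ be the columns of $U$, and set
$$
R=(I+UU^\top)^{-1},\qquad R_i=(I+UU^\top-\mathbf u_i\mathbf u_i^\top)^{-1}.
$$
Fix $t\in(0,1)$ and let $D=\operatorname{diag}(d(t,w_j))$. Since $-s^2\le t^2-2ts$ for all real $s$, every vector $\xi$ satisfies
$$
\xi^\top R\xi=\max_v\big\{2\xi^\top v-v^\top R_i^{-1}v-(\mathbf u_i^\top v)^2\big\}\le t^2+(\xi-t\mathbf u_i)^\top R_i(\xi-t\mathbf u_i).
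$$
Take $\xi=D\mathbf u_i$, sum over $i$ and take expectations. The matrix $R_i$ is independent of $\mathbf u_i$, and Lemma 2.1 gives $(D-tI)^2\operatorname{diag}(1/w_j)=I-D^2$. Hence
$$
\mathbb E\operatorname{tr}(DRD\,UU^\top)\le nt^2+\mathbb E\operatorname{tr}\big((I-D^2)R_1\big)\le nt^2+1+\mathbb E\operatorname{tr}\big((I-D^2)R\big). \tag{9}
$$
The last step uses $0\preceq I-D^2\preceq I$, $R_1\succeq R$ and $\operatorname{tr}(R_1-R)\le1$.

Let $\rho_l$ be the eigenvalues of $R$, and let $D_{ll'}$ be the entries of $D$ in an orthonormal eigenbasis of $R$. Then
$$
\operatorname{tr}(DRDR^{-1})=\frac12\sum_{l,l'}D_{ll'}^2\Big(\frac{\rho_l}{\rho_{l'}}+\frac{\rho_{l'}}{\rho_l}\Big)\ge\operatorname{tr}D^2 . \tag{10}
$$
As $UU^\top=R^{-1}-I$, the left side of (9) is at least $\operatorname{tr}D^2-\mathbb E\operatorname{tr}(D^2R)$. It follows that $\operatorname{tr}D^2\le nt^2+1+\mathbb E\operatorname{tr}R$, that is,
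$$
\mathbb E\,\mathrm{df}(U)\le nt^2+\sum_j\psi(t,w_j)+1 .
$$
Take the infimum over $t$. ∎

*Proof of Proposition 1.7, part 2.* By Lemma 2.1, there is a unique $t\in(0,1)$ at which the numbers $\nu_j=\nu(t,w_j)$ sum to $n$, and this $t$ attains the minimum $F$. Write $\theta_j=\theta(t,w_j)$. Identity (8) gives $\psi(t,w_j)=\nu_j(\theta_j-t^2)$, so
$$
F=\sum_j\nu_j\theta_j .
$$

Let $K=\lceil n^{1/4}\rceil$. Partition the coordinates into the nonempty sets among
$$
\mathcal B_l=\{j:(l-1)/K\le\theta_j<l/K\},\qquad 1\le l\le K.
$$
Put $n_l=\sum_{j\in\mathcal B_l}\nu_j$ and $\pi_l=n_l/n$. To draw $z$, choose $l$ with probability $\pi_l$. Then draw the coordinates $j\in\mathcal B_l$ independently from $N(0,1/(\pi_lw_j))$, and set all other coordinates to zero. This law has the required second moments.

Up to permutations, $U$ is block diagonal, so $\mathrm{df}(U)$ is the sum of the degrees of freedom $\mathrm{df}_l$ of its blocks. Block $l$ has $N_l\sim\mathrm{Bin}(n,\pi_l)$ columns. Conditionally on $N_l$, Lemma 2.2 applies with $c_j=1/(n_lw_j)$. Call the corresponding function $h_l$. Its inverse is 1-Lipschitz and $\mathbb E|N_l-n_l|\le\sqrt{n_l}$, so
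$$
\mathbb E\,\mathrm{df}_l\ge n_l-h_l^{-1}(n_l)-\sqrt{n_l}-3n_l^{2/3}.
$$
Let $\vartheta=\min_{j\in\mathcal B_l}\theta_j$. For $j\in\mathcal B_l$ we have $f(\vartheta,w_j)\ge f(\theta_j,w_j)=\nu_j\theta_j\ge\nu_j\vartheta$. Thus
$$
h_l\big(n_l(1-\vartheta)\big)=n_l(1-\vartheta)+\sum_{j\in\mathcal B_l}f(\vartheta,w_j)\ge n_l ,
$$
which gives
$$
n_l-h_l^{-1}(n_l)\ge n_l\vartheta\ge\sum_{j\in\mathcal B_l}\nu_j\theta_j-\frac{n_l}K .
$$
Summing over $l$ and using concavity of $s^{1/2}$ and $s^{2/3}$,
$$
\mathbb E\,\mathrm{df}(U)\ge F-\frac nK-\sqrt{nK}-3K^{1/3}n^{2/3}\ge F-7n^{3/4}. \qquad∎
$$

**Remark 2.3 (Why the Gaussian is not extremal).** By (8),
$$
F=\max\Big\{\sum_jf(\vartheta_j,w_j)\ :\ \vartheta_j\in(0,1),\ \sum_j\frac{f(\vartheta_j,w_j)}{\vartheta_j}=n\Big\}.
$$
The Gaussian self-consistent equation is the constraint with all $\vartheta_j$ equal. A mixture can choose how many samples to devote to each part of the spectrum, and so can realize unequal $\vartheta_j$.

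## 3 INTERPOLATION-GENERALIZATION-NORM TRADE-OFF

We study the three quantities through their weighted sum
$$
L_{a,b}(\beta)=\mathcal E_{\rm train}(\beta)+\|\beta-\beta^\star\|_W^2,\qquad W=a\Sigma+bn^{-\alpha}I,
$$
and its minimum $M_n(a,b)=\min_\beta L_{a,b}(\beta)$. The parameters range over the convex set
$$
\mathcal D=\mathcal U\cup\{(0,b):b>0\},\qquad\text{where }\ \mathcal U=\{(a,b):a>0,\ b>-a\gamma_*^\alpha\}.
$$
On $\mathcal D$, the matrix $W$ is positive definite for large $n$, and formulas (2) and (5) make sense. We allow slightly negative $b$ so that we can differentiate at $b=0$ when $\gamma_*>0$. The next two statements are proved in Appendix B.

**Proposition 3.1.** Let $(a,b)\in\mathcal D$. Under every sequence of designs, $M_n(a,b)-\mathbb EM_n(a,b)\to0$. Furthermore:

1. Under every sequence of designs, $\liminf\mathbb EM_n(a,b)\ge\Phi(a,b)$.
2. There are Gaussian mixture designs with $\mathbb EM_n(a,b)\to\Phi(a,b)$. In these designs, each of the first $j_0=\lfloor\sqrt n\rfloor$ coordinates is Gaussian and independent of all other coordinates.
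3. Under the Gaussian design, $\mathbb EM_n(a,b)\to\Phi^{\mathsf G}(a,b)$.

**Lemma 3.2.** The function $\Phi$ has the following properties, and so does $\Phi^{\mathsf G}$.

1. On $[0,\infty)^2$ it is upper semicontinuous, takes values in $[0,1]$, and vanishes outside $\mathcal D$.
2. It tends to $1$ as $a\to\infty$ with $b>0$ fixed, and as $b\to\infty$ with $a=0$.
3. It is continuous on $\mathcal D$, differentiable on $\mathcal U$, and differentiable in $b$ along $\{0\}\times(0,\infty)$.

The minimizer of $L_{a,b}$ depends on $\beta^\star$, so we replace $\beta^\star$ by a pilot estimate $\tilde\beta$. If $a=0$, let $\tilde\beta=0$. If $a>0$, let $\tilde\beta_j=(n\lambda_j)^{-1}\sum_ix_{ij}y_i$ for $j\le j_0$, and $\tilde\beta_j=0$ otherwise. Define
$$
\hat\beta_{a,b}=\operatorname*{argmin}_\beta\big\{\mathcal E_{\rm train}(\beta)+\|\beta-\tilde\beta\|_W^2\big\}. \tag{11}
$$
For $a=0$, this is ridge regression with $\varrho=bn^{-\alpha}$.

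**Proposition 3.3.** Let $(a,b)\in\mathcal D$. Under the designs of Proposition 3.1(2), the estimator $\hat\beta=\hat\beta_{a,b}$ satisfies
$$
\mathcal N(\hat\beta)\to\partial_b\Phi,\qquad \mathcal E_{\rm train}(\hat\beta)\to\Phi-a\,\partial_a\Phi-b\,\partial_b\Phi ,
$$
where the term $a\,\partial_a\Phi$ is omitted if $a=0$. If $a>0$, then also $\mathcal E_{\rm test}(\hat\beta)\to1+\partial_a\Phi$. The same holds under the Gaussian design with $\Phi^{\mathsf G}$.

*Proof.* We first show that $\|\tilde\beta-\beta^\star\|_W\to0$. This is clear if $a=0$. Let $a>0$. For $j\le j_0$, the estimate $\tilde\beta_j$ is unbiased. Since $X_j$ is Gaussian and independent of $Y-\beta_j^\star X_j$, we have $\mathbb E[X_j^2Y^2]\le3\lambda_j\mathbb EY^2$. Therefore
$$
\mathbb E\|\tilde\beta-\beta^\star\|_\Sigma^2\le\frac{3j_0}n\big(1+\|\beta^\star\|^2\big)+j_0^{-\alpha}\|\beta^\star\|^2\to0 .
$$
Also $n^{-\alpha}\|\tilde\beta-\beta^\star\|^2\le\|\tilde\beta-\beta^\star\|_\Sigma^2+n^{-\alpha}\|\beta^\star\|^2$, because $\lambda_j\ge n^{-\alpha}$ for $j\le j_0$. This proves the claim.

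By the triangle inequality, the square roots of $L_{a,b}$ and of the objective in (11) differ by at most $\|\tilde\beta-\beta^\star\|_W$, uniformly in $\beta$. Hence
$$
\sqrt{M_n(a,b)}\le\sqrt{L_{a,b}(\hat\beta)}\le\sqrt{M_n(a,b)}+2\|\tilde\beta-\beta^\star\|_W ,
$$
and $L_{a,b}(\hat\beta)\to\Phi(a,b)$.

Now apply Proposition 3.1(1) to the *same* designs at the points $(a,b\pm\delta)$, for small $\delta>0$:
$$
\pm\delta\,n^{-\alpha}\|\hat\beta-\beta^\star\|^2=L_{a,b\pm\delta}(\hat\beta)-L_{a,b}(\hat\beta)\ge\Phi(a,b\pm\delta)-\Phi(a,b)-o_P(1).
$$
Letting $n\to\infty$ and then $\delta\downarrow0$ shows that $n^{-\alpha}\|\hat\beta-\beta^\star\|^2\to\partial_b\Phi$. Since $\beta^\star$ is bounded, $\mathcal N(\hat\beta)$ has the same limit. If $a>0$, perturbing $a$ in the same way gives $\|\hat\beta-\beta^\star\|_\Sigma^2\to\partial_a\Phi$. The training error follows by subtraction. ∎

*Proof of Theorem 1.3.* Choose $b>0$ with $\tau+bB<1$, and then $a$ large. Lemma 3.2(2) shows that $\Delta^*(\tau,B)>0$.

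For part 1, we may assume $e\ge0$. Choose $a>0$ and $b\ge0$, and then $\eta>0$, such that
$$
\tau+\eta+ae+b(B+\eta)<\Phi(a,b).
$$
By Lemma 3.2(1), $(a,b)\in\mathcal D$. If some $\beta$ violates the implication, then
$$
M_n(a,b)\le\tau+\eta+ae+b\big(\sqrt{B+\eta}+n^{-\alpha/2}\|\beta^\star\|\big)^2 .
$$
By Proposition 3.1, the probability of this event tends to zero.

For part 2, fix $0<e_1<\Delta^*(\tau,B)$ and consider
$$
\mathcal C=\{(a,b)\in[0,\infty)^2:\Phi(a,b)\ge\tau+ae_1+bB\}.
$$
This set is nonempty. By Lemma 3.2(1), it is compact and contained in $\mathcal D$. It contains no point with $a=0$, because $B>B^*(\tau)$. The supremum defining $\Delta^*=\Delta^*(\tau,B)$ is therefore finite and attained at some $(a,b)\in\mathcal U$.

The function $\Phi(a',b')-\tau-a'\Delta^*-b'B$ is nonpositive on $\{a'>0,\,b'\ge0\}$ and vanishes at $(a,b)$. At that point,
$$
\partial_a\Phi=\Delta^*,\qquad\partial_b\Phi\le B,\qquad b\,\partial_b\Phi=bB,\qquad\Phi-a\,\partial_a\Phi-b\,\partial_b\Phi=\tau .
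$$
Proposition 3.3 completes the proof. ∎

## 4 SHARP NORM GROWTH

*Proof of Theorem 1.4.* Lemma 3.2(2) gives $B^*=B^*(\tau)>0$. For $0<B_1<B^*$, the set $\{b\ge0:\Phi(0,b)\ge\tau+bB_1\}$ is nonempty and compact, and it does not contain $0$. So the supremum defining $B^*$ is finite and attained at some $b_0>0$, where
$$
\Phi(0,b_0)=\tau+b_0B^*,\qquad\partial_b\Phi(0,b_0)=B^* . \tag{12}
$$
Every $\beta$ satisfies
$$
\mathcal E_{\rm train}(\beta)+b_0n^{-\alpha}\|\beta-\beta^\star\|^2\ge M_n(0,b_0).
$$
Both statements of part 1 follow from this inequality, Proposition 3.1 and the boundedness of $\beta^\star$. Part 2 follows from (12) and Proposition 3.3.

For part 3, let $\mathcal K(t)=\int_0^\infty\psi(t,x^\alpha)\,dx$. When $a=0$, the integral in (2) equals $b^{-1/\alpha}\mathcal K(t)$. Maximizing over $b$ first gives
$$
B^*(\tau)=\frac{\alpha^\alpha}{(\alpha+1)^{\alpha+1}}\max_{0\le t\le\sqrt{1-\tau}}\frac{(1-\tau-t^2)^{\alpha+1}}{\mathcal K(t)^\alpha}. \tag{13}
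$$
For $t<1$, the function $\psi(t,\cdot)$ decreases from $1-t^2$ to $0$. Since $(d-t)^2=w\psi$, it takes the value $(1-t^2)y$ at
$$
w=\frac{(1-t^2)(1-y)^2}{y\,(t+d_y)^2},\qquad\text{where } d_y=\sqrt{1-(1-t^2)y}.
$$
Integrating over level sets gives
$$
\frac{\mathcal K(t)}{(1-t^2)^{1+1/\alpha}}=\int_0^1\left(\frac{(1-y)^2}{y\,(t+d_y)^2}\right)^{1/\alpha}dy .
$$
As $t\uparrow1$, the quantity $t+d_y$ increases to $2$. The right side therefore decreases to
$$
4^{-1/\alpha}\,\frac{\Gamma(1-1/\alpha)\,\Gamma(1+2/\alpha)}{\Gamma(2+1/\alpha)} .
$$
The limit of (13) as $\tau\downarrow0$ is a supremum over $\tau$, which we may exchange with the supremum over $t$. This gives (4). ∎

## 5 ADDITIONAL RELATED WORKS AND NOVELTY

*Technical novelty of Proposition 1.7.* For isotropic features, leave-one-out identities and convexity give distribution-free lower bounds on traces of inverses that nearly match the Gaussian values (Holzmüller, 2021; Mourtada, 2022). To our recollection, Mourtada's doctoral thesis also contains the regularized isotropic version, with the Marchenko–Pastur law as the extremal case. We claim no novelty for equal $w_j$, which corresponds to $b=0$. A norm constraint makes the problem anisotropic even after whitening, and then the Gaussian value is no longer the extremal one. The new step is the weighted inequality (9), combined with (10) and a choice of $D$ that makes the result sharp.

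*Borrowed ideas.* The reduction of constrained near-interpolation to a ridge problem on pure noise follows Ghosh and Belkin (2022). Sollich and Halees (2002) showed that the spectrum does not determine a Gaussian process learning curve, using inputs that reveal one eigendirection at a time with freely chosen probabilities. Our extremal designs replace single directions by Gaussian blocks and optimize the probabilities. Lemma 2.2 is a standard kind of estimate. Recovering the errors from derivatives of an optimal value is also a standard argument.

*Kernel methods.* Haas et al. (2023) and Karhadkar et al. (2026) prove that low-norm overfitting is harmful in Sobolev-type spaces of fixed dimension, under regularity conditions on the data. Janz et al. (2026) bound the effective dimension of Gram matrices over arbitrary point sets in terms of approximation properties of the kernel. Our bounds use only the population spectrum, concern i.i.d. samples, and have exact constants.

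## 6 DISCUSSION AND LIMITATIONS

*One distribution for all sample sizes.* Our extremal designs depend on $n$ and on $(\tau,B)$. It is open which constants a single infinite-dimensional distribution can attain along all sample sizes.

*Restricted classes of features.* The lower bounds apply to every class of designs, but they need not be attained within a given class. The exact trade-off for translation-invariant kernels would be of particular interest.

**Limitations.** We treat squared loss, a well-specified linear model and noise independent of the features. For $a>0$, the estimator (11) uses $\Sigma$. Our formulas describe the best case over designs, so they give no upper bound on the test error under a given non-Gaussian design. We do not address the monotonicity in $\alpha$ discussed by WSH, and we do not claim that the error $n^{3/4}$ in Proposition 1.7 is optimal.

## References

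- Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Annals of Statistics* 52(6), 2879–2912.
- Ghosh, N. and Belkin, M. (2022). A universal trade-off between the model size, test loss, and training loss of linear predictors. arXiv:2207.11621.
- Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.
- Holzmüller, D. (2021). On the universality of the double descent peak in ridgeless regression. *ICLR*. arXiv:2010.01851.
- Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Karhadkar, K., Sietsema, A., Needell, D. and Montúfar, G. (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
- Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
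- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50(4).
- Simon, J. B., Dickens, M., Karkada, D. and DeWeese, M. (2023). The eigenlearning framework: A conservation law perspective on kernel ridge regression and wide neural networks. *TMLR*.
- Sollich, P. and Halees, A. (2002). Learning curves for Gaussian process regression: Approximations and bounds. *Neural Computation* 14(6). arXiv:cond-mat/0105015.
- Wang, Yichen, Chen, Y., Rosasco, L. and Liu, F. (2025). The $\varphi$ curve: The shape of generalization through the lens of norm-based capacity control. *NeurIPS*. arXiv:2502.01585.
- Wang, Yutong, Sonthalia, R. and Hu, W. (2024). Near-interpolators: Rapid norm growth and the trade-off between interpolation and generalization. *AISTATS*. arXiv:2403.07264.

## Appendix

### A Proofs of the lemmas in Section 2

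*Proof of Lemma 2.1.* The quadratic $s\mapsto(s-t)^2-w(1-s^2)$ is negative at $t$ and positive at $1$, and $d$ is its larger root. So $t<d<1$ and $(d-t)^2=w\psi$. Using this relation and $\psi=1-d^2$,
$$
\psi\,\vartheta(w+1-\vartheta)-(1-\vartheta)(\vartheta-t^2)=\vartheta^2d^2-2\vartheta td+t^2 ,
$$
which is (8).

Differentiate (8) with $\vartheta$ held fixed, and evaluate at $\vartheta=\theta$. The squared term contributes nothing, and we obtain the two derivatives in part 2.

Dividing $(d-t)^2=w(1-d^2)$ by $d^2$ gives
$$
t^2=\frac{w\theta^2}{w+(1-\theta)^2},\qquad\psi=\frac{(1-\theta)^2}{w+(1-\theta)^2}.
$$
By the first formula, $\theta$ increases strictly from $0$ to $1$ with $t$. This proves the claim about $\nu$ in part 2. By the second formula, $\psi\le(1-\theta)/(2\sqrt w)$, so $m\le1/(2\sqrt w)$.

The bound $m\le\psi/w$ is immediate. The other bounds follow from $\psi\le f(\theta,w)\le1/(1+w)$, from $w\psi=(d-t)^2$, and from $\theta\ge t$. Finally, as $w\downarrow0$ we have $d\to t$ and $1-\theta=\sqrt{w\psi}/d$, which gives the asymptotics of $m$. ∎

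By continuity, the bounds on $\psi$ also hold at $t=0$ and $t=1$.

*Proof of Lemma 2.2.* The case $N=0$ is trivial, so let $N\ge1$. Let $g_j\in\mathbb R^N$ be the rows of $V$, and set
$$
S=\operatorname{tr}(I+V^\top V)^{-1},\quad Q_j=(I+V^\top V-g_jg_j^\top)^{-1},\quad S_j=\operatorname{tr}Q_j,\quad q_j=g_j^\top Q_jg_j .
$$
Write $\mu=\mathbb ES$, $\mu_j=\mathbb ES_j$ and $\phi(q)=q/(1+q)$. Then $\mu\le\mu_j\le\mu+1$ and $\mathbb Eq_j=c_j\mu_j$. The Sherman–Morrison formula gives
$$
N-S=\mathrm{df}(V)=\sum_j\phi(q_j).
$$
By Jensen's inequality, $N-\mu\le\sum_j\phi(c_j(\mu+1))$. Thus $h(\mu+1)\ge N$, and $\mu\ge h^{-1}(N)-1$.

For the other direction, let $\delta=N/\mu^2+2/\mu$. By (7), $\operatorname{Var}S_j\le N$. Therefore
$$
\mathbb Eq_j^2=c_j^2\,\mathbb E\big[S_j^2+2\operatorname{tr}Q_j^2\big]\le c_j^2(\mu_j^2+N+2\mu_j)\le(1+\delta)(c_j\mu_j)^2 .
$$
The Cauchy–Schwarz inequality now yields
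$$
\mathbb E\phi(q_j)\ge\frac{(\mathbb Eq_j)^2}{\mathbb E[q_j+q_j^2]}\ge\frac{\phi(c_j\mu)}{1+\delta}.
$$
Summing over $j$ gives $h(\mu)\le(1+\delta)N$. Since $h'\ge1$, we get $\mu\le h^{-1}(N)+\delta N$. If $\mu\ge N^{2/3}$, then $\delta N\le3N^{2/3}$. If $\mu<N^{2/3}$, the required upper bound is immediate. ∎

### B Proofs of the supporting statements in Section 3

From here on, $w=w(x)=a+bx^\alpha$.

*Proof of Proposition 3.1.* Let $w_j=w(j/n)$ and $U=n^{-1/2}W^{-1/2}\mathbf X$. The vector $W^{-1/2}X$ has second moment matrix $\operatorname{diag}(1/w_j)$. Minimizing the quadratic $L_{a,b}$ gives
$$
M_n(a,b)=\tfrac1n\boldsymbol\varepsilon^\top H\boldsymbol\varepsilon,\qquad H=(I+U^\top U)^{-1},\qquad\operatorname{tr}H=n-\mathrm{df}(U).
$$
In particular, $\mathbb EM_n=1-\mathbb E\,\mathrm{df}(U)/n$.

We first prove concentration. The matrix $H$ is independent of $\boldsymbol\varepsilon$, and $0\preceq H\preceq I$. The off-diagonal part of $\boldsymbol\varepsilon^\top H\boldsymbol\varepsilon$ has second moment at most $2\,\mathbb E\operatorname{tr}H^2\le2n$. For the diagonal part, truncating $\varepsilon_i^2$ at a level $A$ gives
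$$
\mathbb E\Big|\sum_iH_{ii}(\varepsilon_i^2-1)\Big|\le A\sqrt n+2n\,\mathbb E\big[\varepsilon^2\mathbf 1\{\varepsilon^2>A\}\big].
$$
Take $A=n^{1/4}$ and use (7) for $\operatorname{tr}H$. This shows that $\mathbb E|M_n-\mathbb EM_n|\to0$, uniformly over designs.

Next, $\frac1n\sum_j\psi(t,w_j)\to\int\psi(t,w)\,dx$ uniformly in $t\in[0,1]$. This follows from uniform continuity on compact sets and, when $\gamma_*=0$, from the tail bound $\psi\le(1+bx^\alpha)^{-1}$. Hence $1-F/n\to\Phi(a,b)$, and part 1 follows from Proposition 1.7(1).

For part 2, apply Proposition 1.7(2) to the coordinates $j>j_0$. Since $0\le\psi\le1$, omitting the first $j_0$ coordinates changes $F$ by at most $j_0=o(n)$. Restore those coordinates as independent $N(0,1/w_j)$ variables, which cannot decrease $\mathrm{df}(U)$. Multiplying by $W^{1/2}$ gives a design with $\limsup\mathbb EM_n\le\Phi(a,b)$. Together with part 1, this proves part 2.

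For part 3, apply Lemma 2.2 with $N=n$ and $c_j=1/(nw_j)$. For each $u>0$,
$$
\frac{h(nu)}n=u+\frac1n\sum_j\frac u{u+w_j}\longrightarrow u+\int\frac u{u+w}\,dx .
$$
The limit is continuous and strictly increasing in $u$. It tends to $0$ as $u\downarrow0$ and exceeds $1$ at $u=1$. So (5) has a unique root, and $h^{-1}(n)/n$ converges to it. ∎

*Proof of Lemma 3.2.* By Fatou's lemma, the objective in (2) is jointly upper semicontinuous in $(t,a,b)$. Its maximum over $t\in[0,1]$ is therefore upper semicontinuous. The objective is at most $1$ and vanishes at $t=1$, so $\Phi\in[0,1]$. For $u\in(0,1]$, the set $\{\Phi^{\mathsf G}\ge u\}$ is the set where the left side of (5) is at most $1$. It is closed, again by Fatou's lemma.

The points of $[0,\infty)^2\setminus\mathcal D$ are the origin and, if $\gamma_*=0$, all points with $b=0$. At such points the objective in (2) is nonpositive and (5) has no root. This proves part 1.

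Both functions are at least $1-\int(1+w)^{-1}dx$. For $\Phi$, take $t=0$, and for $\Phi^{\mathsf G}$, use $u\le1$ in (5). Part 2 follows by dominated convergence.

For part 3, the objective in (2) is jointly continuous on $[0,1]\times\mathcal D$, by dominated convergence. By Lemma 2.1, its derivative in $t^2$ is $-1+\int\nu(t,w)\,dx$, which decreases strictly from $+\infty$ to $-1$. The maximizer $t(a,b)$ is thus unique and lies in $(0,1)$. It follows that $t(a,b)$ and $\Phi$ are continuous on $\mathcal D$. The envelope theorem for a unique maximizer gives
$$
\partial_a\Phi=\int m\big(t(a,b),w\big)\,dx\ \ \text{on }\mathcal U,\qquad
\partial_b\Phi=\int x^\alpha\,m\big(t(a,b),w\big)\,dx\ \ \text{on }\mathcal D. \tag{14}
$$
To justify differentiating under the integral, note that $wm\le1/(1+w)$. Locally on $\mathcal U$ we have $w\ge c(1+x^\alpha)$ for some $c>0$, and for $a\ge0$ we have $w\ge bx^\alpha$. These bounds give integrable majorants.

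For $\Phi^{\mathsf G}$, apply the implicit function theorem to (5). Its left side is smooth near each root, including at points with $a=0$, and its derivative in $u$ is at least $1$ at the root. ∎

### C Proof of Theorem 1.5: Gaussian data are strictly suboptimal

The proofs of Theorem 1.3 and of Theorem 1.4(1)–(2) use only Proposition 3.1, Lemma 3.2 and Proposition 3.3. They therefore apply to the Gaussian design with $\Phi^{\mathsf G}$ in place of $\Phi$.

*The minimum-norm edge.* For $r>0$, put $u_0=\Phi^{\mathsf G}(0,r)$, $k=r/u_0$ and $\ell(x)=(1+kx^\alpha)^{-1}$. Equation (5) becomes $u_0=1-\mathcal I(k)$. Every $k$ with $\mathcal I(k)<1$ arises in this way, from $r=k(1-\mathcal I(k))$.

Write (5) as $1/u=1+\int(u+w)^{-1}dx$. Implicit differentiation at $(0,r)$ gives
$$
\partial_a\Phi^{\mathsf G}=\frac{\mathcal J}{1-\mathcal J}=:\Delta_k,\qquad
\partial_b\Phi^{\mathsf G}=\frac{\int x^\alpha\ell^2\,dx}{1-\mathcal J}=\frac{\mathcal I-\mathcal J}{k(1-\mathcal J)}=:B_k .
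$$
In particular, $u_0-rB_k=u_0^2/(1-\mathcal J)$. By the Gaussian version of (12), for every $\tau\in(0,1)$ there is an $r$ for which this number equals $\tau$. That is the relation (1). Fix such an $r$.

Let $(a,b)\in\mathcal D$ with $b\ge0$, and let $u=\Phi^{\mathsf G}(a,b)$. By the Cauchy–Schwarz inequality,
$$
1=\Big(u_0+\int\ell\,dx\Big)^2\le\Big(1+\int\frac{dx}{u+w}\Big)\Big(u_0^2+\int(u+w)\ell^2\,dx\Big)=\frac1u\Big(u_0^2+u\mathcal J+\int w\ell^2\,dx\Big).
$$
Rearranging gives
$$
\Phi^{\mathsf G}(a,b)\le\tau+a\Delta_k+bB_k . \tag{15}
$$
Equality holds at $(0,r)$. The inequality is strict when $b=0$, since $(u+w)\ell$ is then not constant.

It follows that $B^{\mathsf G}(\tau)=B_k$ and $\Delta^{\mathsf G}(\tau,B_k)\le\Delta_k$. Taking $b=r$ and $a\downarrow0$ in the definition of $\Delta^{\mathsf G}$ gives the reverse inequality.

*Strict inequalities.* Let $\vartheta=1-\Phi^{\mathsf G}(a,b)$. Equation (5) says that $\int f(\vartheta,w)\,dx=\vartheta$. Integrating (8) at $t=t(a,b)$ yields
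$$
\Phi^{\mathsf G}(a,b)-\Phi(a,b)=\int\frac{\big(\vartheta\,d(t,w)-t\big)^2}{\vartheta(w+1-\vartheta)}\,dx\ge0 .
$$
The integral is positive if $b>0$, because $d(t,w(x))$ is then strictly increasing in $x$. Combining this with (15), we obtain
$$
\Phi(a,b)<\tau+a\Delta_k+bB_k\qquad\text{for all }(a,b)\in\mathcal D\text{ with }b\ge0 .
$$
The supremum defining $B^*(\tau)$ is attained, so $B^*(\tau)<B_k$. The supremum defining $\Delta^*(\tau,B_k)$ is then also attained in $\mathcal D$, by the proof of Theorem 1.3(2). Hence $\Delta^*(\tau,B_k)<\Delta_k$. ∎

### D Proof of Proposition 1.6: the two ends of the trade-off

*Part 1.* The identity between the value and the limit follows by exchanging suprema. Let $b_0$ be as in (12), and set
$$
t_0=t(0,b_0),\qquad\Delta_0=\int m(t_0,b_0x^\alpha)\,dx .
$$
By Lemma 2.1(3), the integrand is of exact order $x^{-\alpha/2}$ near $0$ and is $O(x^{-2\alpha})$ at infinity. So $\Delta_0<\infty$ if and only if $\alpha<2$. We show that $\Delta^*(\tau,B^*)=\Delta_0$.

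For every $a>0$,
$$
\Delta^*(\tau,B^*)\ge\frac{\Phi(a,b_0)-\Phi(0,b_0)}a\ge\int\frac{\psi(t_0,b_0x^\alpha)-\psi(t_0,a+b_0x^\alpha)}a\,dx .
$$
Letting $a\downarrow0$ and using Fatou's lemma gives $\Delta^*(\tau,B^*)\ge\Delta_0$. For $\alpha\ge2$ this settles the claim, and Theorem 1.3(1) then forces $\mathcal E_{\rm test}\to\infty$.

Now let $\alpha<2$. By Proposition 3.1, $\Phi$ is the pointwise limit of $\inf_{\rm designs}\mathbb EM_n$. Each $M_n$ is an infimum of affine functions of $(a,b)$, so $\Phi$ is concave on $\mathcal D$. It therefore lies below its tangent plane at $(a_1,b_0)$ for every $a_1>0$.

Let $a_1\downarrow0$. The bound $m\le\min\{1/(2\sqrt w),\,w^{-2}\}$, with $w\ge b_0x^\alpha$, permits dominated convergence in (14). The gradient converges to $(\Delta_0,B^*)$, and we obtain
$$
\Phi(a,b)\le\tau+a\Delta_0+bB^*\qquad\text{on }\mathcal D .
$$
Hence $\Delta^*(\tau,B^*)\le\Delta_0$.

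*Part 2.* For $a,b>0$, let
$$
\Lambda(a,b)=\int_0^\infty\frac{dx}{a+bx^\alpha}=c_\alpha\,a^{1/\alpha-1}b^{-1/\alpha}.
$$
Use $\psi\le(1-t)^2/w$ in (2), and $u\le1$ in $1/u=1+\int(u+w)^{-1}dx$. This gives
$$
\frac1{1+\Lambda(a,b)}\le\Phi(a,b)\le\Phi^{\mathsf G}(a,b)\le\frac1{1+\Lambda(a+1,b)} . \tag{16}
$$
Let $e_0(\tau,B)$ be the least $e>0$ such that $(1+\Lambda(a,b))^{-1}\le\tau+ae+bB$ for all $a,b>0$. Since $\Lambda$ is homogeneous of degree $-1$, this condition is equivalent to
$$
\inf_{a,b>0}(ae+bB)\Lambda(a,b)\ge\sup_{s>0}s\Big(\frac1{1+s}-\tau\Big)=(1-\sqrt\tau)^2 .
$$
By the weighted AM–GM inequality, the infimum equals $c_\alpha\big(\frac{\alpha e}{\alpha-1}\big)^{1-1/\alpha}(\alpha B)^{1/\alpha}$. So $e_0(\tau,B)$ is the right side of (6), and the first inequality in (16) proves (6).

For the matching upper bound, fix $\tau'\in(0,\tau)$ and let $e=e_0(\tau',B)$. For large $B$ we have $e\le\tau-\tau'$, and then (16) gives
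$$
\Phi(a,b)\le\tau'+(a+1)e+bB\le\tau+ae+bB .
$$
The same bound holds at $b=0$, where $\Phi$ vanishes. Thus $\Delta^*(\tau,B)\le e_0(\tau',B)$ for large $B$. Divide by $e_0(\tau,B)$, let $B\to\infty$, and then let $\tau'\uparrow\tau$. ∎
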